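# A short proof of high dimensional posterior convergence rates for decomposable graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiang, Khare and Ghosh (2015) proved that the $G$-Wishart posterior for a decomposable graph concentrates around an approximately decomposable concentration matrix at the rate $d^{5/2}(\log p/n)^{1/2}+d^{3/2}\gamma(d)$, in the maximum row sum norm. We give a short, self-contained proof. A translation of the posterior density controls the covariances along the edges of the graph. A trace inequality on the neighborhood of a vertex then controls the corresponding row of the concentration matrix. The proof uses no Cholesky factors, clique-separator expansions or Wishart distribution theory. It also gives a finite sample bound with the smaller rate $d^{3/2}(\log p/n)^{1/2}+d\gamma(d)$, and applies to the maximum likelihood estimator.

**MSC 2010 subject classifications:** Primary 62F15; secondary 62G20.

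**Keywords and phrases:** Decomposable graph, $G$-Wishart prior, posterior convergence rate, collapsibility.

**Contents:** 1. Introduction. 2. Preliminaries. 3. Main results. Appendix. References.

## 1. Introduction

When the number of variables $p$ is large relative to the sample size $n$, a covariance matrix $\Sigma$ cannot be estimated well without structural assumptions. Concentration graphical models [5] supply such structure by requiring $\Omega=\Sigma^{-1}$ to vanish at the missing edges of a graph $G$. They can be fitted by penalized likelihood [12, 17] or by Bayesian methods, for which the usual conjugate prior is the $G$-Wishart distribution [4, 13, 14].

Banerjee and Ghosal [2] obtained posterior convergence rates under this prior for banded graphs. Xiang, Khare and Ghosh [16, Theorem 3.1] extended the result to all decomposable graphs. Their proof finds the posterior law of the Cholesky factor of $\Omega$ and controls its entries through nine lemmas. They remark that the method of [2] also proves their theorem. That method expands $\Omega$ over cliques and separators and bounds the resulting Wishart matrices. Both routes rely on the large deviation inequality of [3] and on bounds for inverses of sample covariance blocks. Later, Lee and Cao [10] obtained the rate $d^2(\log(n\vee p)/n)^{1/2}$ for an unknown graph, where $d$ is the row sparsity. They assume an exactly decomposable truth, conditions on partial correlations and a data-dependent prior. Sarkar et al. [15] give rates for decomposable models in the spectral and Frobenius norms.

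In this paper we prove the theorem of [16] in two steps.

1. For any graph, translating the posterior density by a rank one matrix shows that $\Sigma$ is close to the truth on the diagonal and on the edges. One application of Markov's inequality handles the posterior and sampling fluctuations together.
2. For a decomposable graph, row $i$ of $\Omega$ depends stably on those entries of $\Sigma$ from the first step that lie in the neighborhood of $i$. This step is deterministic, and it uses decomposability only through the definition.

Apart from elementary linear algebra and Markov's inequality, the proof needs only the moment generating function of a chi-square variable. It improves the two terms of the rate in [16] by factors of $d$ and $\sqrt d$. We do not claim that the improved rate is optimal.

Both steps draw on earlier ideas. The translation is a finite difference version of the integration by parts used by Diaconis and Ylvisaker [6] for conjugate priors. Its conclusion could also be derived from Roverato's result [14] that clique marginals of $\Sigma$ are inverse Wishart for any graph. Lemma 3.1 below is a special case of collapsibility [1, 8], combined with the convexity of neighborhoods in decomposable graphs [7]. Meng et al. [11] recover rows of $\Omega$ from neighborhood marginals in order to construct distributed estimators. Our trace inequality is a form of the curvature argument of Rothman et al. [12]. The contribution here is to combine these ideas into a direct proof, which assumes none of these results.

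Section 2 fixes the terminology. Section 3 states the theorem and deduces it from three lemmas, which are proved in the appendix.

## 2. Preliminaries

### 2.1. Decomposable graphs

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,p\}$. Write $j\sim k$ if $j=k$ or $(j,k)\in E$. The *neighborhood* of $i$ is $N_i=\{j:j\sim i\}$, and we put
$$d=\max_i|N_i|.$$
Let $M_G$ be the linear space of symmetric $p\times p$ matrices $B$ with $B_{jk}=0$ whenever $j\not\sim k$. Let $P_G$ be the set of its positive definite elements.

**Definition 2.1.** ([9]) *The graph $G$ is decomposable if none of its induced subgraphs is a cycle on four or more vertices.*

### 2.2. The $G$-Wishart distribution

For $\delta>0$ and positive definite $D$, the distribution $W_G(\delta,D)$ has density proportional to $\det(\Omega)^{\delta/2}\exp\{-tr(D\Omega)/2\}$ on $P_G$, with respect to Lebesgue measure on $M_G$. Take this as the prior for a sample $\boldsymbol Y=(\boldsymbol Y_1,\dots,\boldsymbol Y_n)$ from $MVN_p(\mathbf 0,\Omega^{-1})$, and let $S=n^{-1}\sum_i\boldsymbol Y_i\boldsymbol Y_i^T$. Multiplying by the likelihood gives the posterior density
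$$f(\Omega)\propto\det(\Omega)^{(n+\delta)/2}\exp\{-tr((D+nS)\Omega)/2\},\qquad\Omega\in P_G. \tag{2.1}$$
We set $f=0$ on $M_G\setminus P_G$.

## 3. Main results

Write $\|B\|_{(2,2)}$ for the spectral norm, $\|B\|_F$ for the Frobenius norm, and $\|B\|_{(\infty,\infty)}=\max_j\sum_k|B_{jk}|$. For symmetric $B$ we have $\|B\|_{(2,2)}\le\|B\|_{(\infty,\infty)}$. We also use the seminorm
$$\|B\|_G=\max_i\Big(\sum_{j,k\in N_i,\ j\sim k}B_{jk}^2\Big)^{1/2}.$$
Each of these sums has at most $d^2$ terms, taken from at most $d$ columns of $B$. Hence
$$\|B\|_G\le d\max_{j\sim k}|B_{jk}|,\qquad \|B\|_G\le\sqrt d\,\|B\|_{(2,2)}. \tag{3.1}$$

The setting is that of [16]. The observations are i.i.d. $MVN_p(\mathbf 0,\bar\Sigma)$ with $\bar\Sigma=\bar\Omega^{-1}$, and $\bar P,\bar E$ refer to this law. The graph $G$ is decomposable. Let $\tilde\Omega\in M_G$ agree with $\bar\Omega$ at all pairs $j\sim k$, and put $A=\bar\Omega-\tilde\Omega$. The objects $p,G,d,\bar\Omega,D$ may vary with $n$, while the constants $\epsilon_0,\delta,a$ below are fixed.

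**Assumption 1.** *All eigenvalues of $\bar\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$, where $0<\epsilon_0\le1$.*

**Assumption 2.** *The prior is $W_G(\delta,D)$, with $\delta>0$, $D$ positive definite and $\|D\|_{(2,2)}\le a$.*

**Assumption 3.** *As $n\to\infty$, we have $p\to\infty$ and $d^5\log p/n\to0$.*

**Assumption 4.** *The approximation error satisfies $\|A\|_{(\infty,\infty)}\le\gamma(d)$, and $d^{3/2}\gamma(d)\to0$.*

Put
$$K=130\,\epsilon_0^{-4},\qquad C=\exp\{(\delta+a/\epsilon_0)/4\},\qquad r_n=d\sqrt{\log p/n}+\sqrt d\,\gamma(d).$$
The first assertion below is Theorem 3.1 of [16].

**Theorem 3.1.** *Let Assumptions 1–4 hold, and let $\epsilon_n=d^{5/2}(\log p/n)^{1/2}+d^{3/2}\gamma(d)$. Then*
$$\bar E\big[Pr\{\|\Omega-\bar\Omega\|_{(\infty,\infty)}\ge K\epsilon_n\mid\boldsymbol Y\}\big]\to0. \tag{3.2}$$
*More precisely, suppose only that Assumptions 1 and 2 hold and that $\|A\|_{(\infty,\infty)}\le\gamma(d)$. Whenever $p\ge2$ and $r_n\le\epsilon_0^3/64$,*
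$$\bar E\big[Pr\{\|\Omega-\bar\Omega\|_{(\infty,\infty)}\ge K\sqrt d\,r_n\mid\boldsymbol Y\}\big]\le 2Cp^{-2}. \tag{3.3}$$

**Remark 3.1.** In [16], $d$ is introduced as the largest number of non-zero entries in a row of $\tilde\Omega$. It is then used as a bound on the neighborhood sizes of $G$, for instance in (3.17) and (3.19) there. The two meanings agree unless $\bar\Omega$ vanishes on an edge, and in that case the theorem requires the second. For example, take $G$ complete, $p=2n$ and $\bar\Omega=D=I$. Each row of $\tilde\Omega$ has one non-zero entry. Yet for a unit vector $x$ with $Sx=0$, the posterior law of $x^T\Omega x$ is $\chi^2_{n+\delta+p+1}$, so the posterior is inconsistent.

The first lemma says that marginalizing to a neighborhood preserves both its central row and its pattern of zeros. Subscripts that are sets denote submatrices.

**Lemma 3.1.** *Let $G$ be decomposable, $\Omega\in P_G$, $N=N_i$ and $Q=((\Omega^{-1})_{NN})^{-1}$. Then*

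*(a) $\|Q\|_{(2,2)}\le\|\Omega\|_{(2,2)}$;*

*(b) $Q_{ij}=\Omega_{ij}$ for all $j\in N$;*

*(c) $Q_{jk}=0$ for all $j,k\in N$ with $j\not\sim k$.*

The second lemma converts errors in the covariances on the diagonal and edges into errors in the concentration matrix.

**Lemma 3.2.** *Let $G$ be decomposable and let $\Omega,\tilde\Omega\in P_G$, with $\|\tilde\Omega\|_{(2,2)}\le b$. If $\rho=\|\Omega^{-1}-\tilde\Omega^{-1}\|_G\le1/(2b)$, then*
$$\|\Omega-\tilde\Omega\|_{(\infty,\infty)}\le2b^2\sqrt d\,\rho.$$

The third lemma is the only probabilistic step. Let $\mathbb P(\cdot)=\bar E[Pr\{\cdot\mid\boldsymbol Y\}]$ be the joint law of the data and a posterior draw $\Omega$, with expectation $\mathbb E$. Write $\Sigma=\Omega^{-1}$.

**Lemma 3.3.** *Under Assumptions 1 and 2, for any graph $G$ and any $0<s\le1/2$,*
$$\mathbb P\Big(\max_{j\sim k}|\Sigma_{jk}-\bar\Sigma_{jk}|>4s/\epsilon_0\Big)\le2Cp^2e^{-ns^2/4}.$$

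The same argument sharpens Lemma 3.7 of [16], as follows. This is not needed for Theorem 3.1.

**Lemma 3.4** (Convergence rate for the MLE). *Under Assumptions 1, 3 and 4, the maximum likelihood estimator $\hat\Omega$ over $P_G$ satisfies*
$$\bar P\big(\|\hat\Omega-\bar\Omega\|_{(\infty,\infty)}\ge K\sqrt d\,r_n\big)\to0.$$

*Proof of Theorem 3.1.* Assumptions 3 and 4 give $r_n\to0$ and $p\to\infty$. Since $\sqrt d\,r_n\le\epsilon_n$, it is enough to prove (3.3).

We have $\|A\|_{(2,2)}\le\gamma(d)\le r_n\le\epsilon_0/2$, so the eigenvalues of $\tilde\Omega$ lie in $[\epsilon_0/2,\,2/\epsilon_0]$. Thus $\tilde\Omega\in P_G$, and $\tilde\Sigma=\tilde\Omega^{-1}$ satisfies
$$\|\tilde\Sigma-\bar\Sigma\|_{(2,2)}=\|\tilde\Sigma A\bar\Sigma\|_{(2,2)}\le2\epsilon_0^{-2}\gamma(d).$$
Apply Lemma 3.3 with $s=4\sqrt{\log p/n}\le4r_n\le1/2$. By (3.1), with $\mathbb P$-probability at least $1-2Cp^{-2}$,
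$$\|\Sigma-\tilde\Sigma\|_G\le16\epsilon_0^{-1}d\sqrt{\log p/n}+2\epsilon_0^{-2}\sqrt d\,\gamma(d)\le16\epsilon_0^{-2}r_n\le\epsilon_0/4.$$
On this event, Lemma 3.2 with $b=2/\epsilon_0$ gives
$$\|\Omega-\bar\Omega\|_{(\infty,\infty)}\le128\,\epsilon_0^{-4}\sqrt d\,r_n+\gamma(d)<K\sqrt d\,r_n.\qquad\square$$

## Appendix

*Proof of Lemma 3.1.* Let $R=V\setminus N$. If $R$ is empty, then $Q=\Omega$ and there is nothing to prove. Otherwise, block inversion gives
$$Q=\Omega_{NN}-\Omega_{NR}(\Omega_{RR})^{-1}\Omega_{RN}.$$
Part (a) holds because $Q$ is positive definite and the subtracted matrix is positive semidefinite. Part (b) holds because row $i$ of $\Omega_{NR}$ is zero.

For (c), suppose that $j\not\sim k$ and $Q_{jk}\ne0$. Then neither $j$ nor $k$ equals $i$, and $\Omega_{ju}((\Omega_{RR})^{-1})_{uv}\Omega_{vk}\ne0$ for some $u,v\in R$. The matrix $\Omega_{RR}$, and hence its inverse, is block diagonal over the connected components of the subgraph induced by $R$. So $u$ and $v$ lie in the same component, and there is a path from $j$ to $k$ with all its interior vertices in $R$. A shortest such path has no chord and has at least one interior vertex. The vertex $i$ is adjacent to both ends and to no interior vertex. Adding $i$ therefore produces an induced cycle on at least four vertices, a contradiction. $\square$

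*Proof of Lemma 3.2.* Fix $i$. Let $Q,\tilde Q$ be the matrices that Lemma 3.1 associates with $\Omega,\tilde\Omega$, and put $\Delta=Q-\tilde Q$. By part (a), $\|\tilde Q\|_{(2,2)}\le b$, and hence $\|Q\|_{(2,2)}\le b+\|\Delta\|_F$. Since $\tilde Q^{-1}\Delta Q^{-1}=\tilde Q^{-1}-Q^{-1}$,
$$\frac{\|\Delta\|_F^2}{b(b+\|\Delta\|_F)}\le\|\tilde Q^{-1/2}\Delta Q^{-1/2}\|_F^2=tr\{\Delta(\tilde Q^{-1}-Q^{-1})\}\le\rho\|\Delta\|_F.$$
The last step is the Cauchy–Schwarz inequality: $\tilde Q^{-1}-Q^{-1}=(\tilde\Omega^{-1}-\Omega^{-1})_{NN}$, and by part (c) only pairs $j\sim k$ contribute to the trace.

Thus $\|\Delta\|_F\le b^2\rho+b\rho\|\Delta\|_F$, and $b\rho\le1/2$ gives $\|\Delta\|_F\le2b^2\rho$. Row $i$ of $\Omega-\tilde\Omega$ vanishes outside $N$, so part (b) yields
$$\sum_{j=1}^p|\Omega_{ij}-\tilde\Omega_{ij}|=\sum_{j\in N}|\Delta_{ij}|\le\sqrt d\,\|\Delta\|_F\le2b^2\sqrt d\,\rho.\qquad\square$$

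*Proof of Lemma 3.3.* Let $\mathcal X$ consist of the coordinate vectors $e_j$ and the vectors $e_j\pm e_k$ with $j<k$ and $j\sim k$. Then $|\mathcal X|\le p^2$, and $xx^T\in M_G$ for every $x\in\mathcal X$. Fix such an $x$ and rescale it so that $x^T\bar\Sigma x=1$, which implies $x^TDx\le a/\epsilon_0$. Put $\sigma=x^T\Sigma x$ and $m=n+\delta$. Let $t\in\{s,-s\}$, and write $u_+=\max(u,0)$.

For $\Omega\in P_G$, the matrix $\Omega^{-1/2}(\Omega+txx^T)\Omega^{-1/2}$ has eigenvalues $1+t\sigma,1,\dots,1$. Hence, by (2.1),
$$f(\Omega+txx^T)=f(\Omega)\,(1+t\sigma)_+^{m/2}\exp\{-t\,x^T(D+nS)x/2\},$$
where both sides vanish if $1+t\sigma\le0$. Lebesgue measure on $M_G$ is translation invariant, so the integral of the left side over $P_G$ is at most one. Therefore
$$E\big[(1+t\sigma)_+^{m/2}\mid\boldsymbol Y\big]\le\exp\{t\,x^T(D+nS)x/2\}.$$
Under $\bar P$ the variable $nx^TSx$ is $\chi^2_n$, so $\bar E\exp\{tnx^TSx/2\}=(1-t)^{-n/2}$. Averaging over the data and using $|t|\le1/2$, we obtain
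$$\mathbb E\big[\{(1-t)(1+t\sigma)_+\}^{m/2}\big]\le(1-t)^{\delta/2}e^{t\,x^TDx/2}\le C. \tag{3.4}$$

If $t(\sigma-1)\ge4t^2$, then
$$(1-t)(1+t\sigma)\ge1-t^2+4t^2(1-t)\ge1+t^2\ge e^{t^2/2}.$$
By (3.4) and Markov's inequality, this event has probability at most $Ce^{-ns^2/4}$. Taking both signs of $t$ gives
$$\mathbb P(|\sigma-1|\ge4s)\le2Ce^{-ns^2/4}.$$

Now undo the rescaling and take a union bound. Outside an event of probability at most $2Cp^2e^{-ns^2/4}$, the matrix $B=\Sigma-\bar\Sigma$ satisfies
$$|x^TBx|\le4s\,x^T\bar\Sigma x\le4s\,x^Tx/\epsilon_0\qquad\text{for all }x\in\mathcal X.$$
The lemma follows because $B_{jj}=e_j^TBe_j$ and
$$4B_{jk}=(e_j+e_k)^TB(e_j+e_k)-(e_j-e_k)^TB(e_j-e_k).\qquad\square$$

*Proof of Lemma 3.4.* If $G$ is decomposable and $n$ exceeds the size of every clique, then $\hat\Omega$ exists almost surely and satisfies $(\hat\Omega^{-1})_{jk}=S_{jk}$ for $j\sim k$ [9, Chapter 5]. By Assumption 3, this applies for all large $n$. For $x$ and $t$ as in the preceding proof, we then have $\sigma:=x^T\hat\Omega^{-1}x=x^TSx$. Since $(1+u)_+\le e^u$,
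$$\bar E\big[\{(1-t)(1+t\sigma)_+\}^{n/2}\big]\le(1-t)^{n/2}\,\bar Ee^{nt\sigma/2}=1.$$
This is (3.4) with $m=n$ and $C=1$. The rest of that proof, and the proof of Theorem 3.1, now apply with $\hat\Omega$ in place of $\Omega$. $\square$
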